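\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\begin{document}

\title{The optimal cost of approximate controllability\\ for semilinear heat equations\\ with logarithmic nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract: We study a semilinear heat equation in a smooth bounded domain of any dimension, controlled from an open subset. The nonlinearity is the sum of an arbitrary locally Lipschitz term of size $O(|u|\ln^{3/2}|u|)$ and a regular odd term of size $O(|u|\ln^{2}|u|)$, such as $\pm u\ln^2(2+|u|)$. From any initial state in $H^1_0\cap L^\infty$, a target in $H_0^1$ is reached within $\varepsilon$ in $L^2$ by a control of size at most $e^{C/\varepsilon}$. If the control region is not dense, this order is optimal on balls of $H^1_0$, for each such nonlinearity. In the same setting we obtain upper and lower bounds of a strictly larger order for absorption terms behaving like $u\ln^2|u|\,(\ln\ln|u|)^q$, $0<q\le2$.

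\section{Introduction and main results}

\noindent This paper determines how fast the cost of approximate controllability of a weakly superlinear heat equation grows as the allowed error $\varepsilon$ tends to zero. Three ingredients are used. One is a Carleman estimate whose phase is nonnegative and vanishes at both ends of the time interval. Another is a fixed point argument in which the potential is prescribed by that phase, an idea taken from Le Balc'h \cite{LB}. The lower bounds come from a nonlinear frequency function.

\bigskip

\noindent Let $\Omega\subset\mathbb{R}^n$, $n\ge1$, be a bounded connected open set with smooth boundary, let $\omega\subset\Omega$ be open and non-empty, and let $T>0$. For a locally Lipschitz $f:\mathbb{R}\to\mathbb{R}$, consider
\begin{equation}
\left\{
\begin{array}{c}
\partial_t u-\Delta u+f(u)=h\cdot 1_\omega\quad\text{in }\Omega\times(0,T),\\
u=0\quad\text{on }\partial\Omega\times(0,T),\\
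u(\cdot,0)=u_o\quad\text{in }\Omega.
\end{array}
\right.\tag{1.1}
\end{equation}
Approximate controllability is due to Fabre, Puel and Zuazua \cite{FPZ} for globally Lipschitz $f$. Fern\'andez-Cara and Zuazua \cite{FCZ2} proved it for $f(\xi)=o(|\xi|\ln^{3/2}|\xi|)$, assuming a polynomial bound on $f'$ and the existence of a global bounded trajectory. For $f(\xi)=a\xi\ln^p(2+|\xi|)$, $a\in\mathbb{R}$, null controllability was recently obtained by Le Balc'h \cite{LB} for $1<p<2$, and by Chorfi, Et-tahri and Maniar \cite{CEM} for $p=2$. These theorems do not estimate the cost in terms of $\varepsilon$.

\bigskip

\noindent Such estimates are known for linear equations with a bounded potential. The cost is at most $e^{C/\varepsilon}$ for targets in $H^2\cap H^1_0$ \cite{FCZ1}, and even for targets in $H^1_0$ \cite{P1}. For constant coefficients and targets in $H^2\cap H_0^1$, the optimal order is $e^{C/\sqrt\varepsilon}$ \cite{FCZ1}. Upper bounds for globally Lipschitz nonlinearities are given in \cite{YZH}. For superlinear $f$, the closest work is that of Phung \cite{P2}. For $\Omega=(0,1)$, data in $H^1_0$ and $f\in C^1$ with $f(\xi)=o(|\xi|\sqrt{\ln|\xi|})$, he obtained the bound $\exp(e^{C/\varepsilon})$. He also indicated the bound $e^{C/\varepsilon^2}$ when $f(0)=0$ and $f(\xi)=o(|\xi|\sqrt{\ln\ln|\xi|})$.

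\bigskip

\noindent Put $\ell(\xi)=\ln(2+|\xi|)$. We assume that, for some $K\ge1$ and all $\xi\in\mathbb{R}$,
\begin{equation}
\left|f(\xi)-\xi\,G(\ell(\xi))\right|\le K\left(1+|\xi|\,\ell(\xi)^{3/2}\right),\tag{1.2}
\end{equation}
where, with $\alpha\ge0$, $q\ge0$ and $G_0\in C^2([0,\infty))$,
\begin{equation}
G(r)=G_0(r)+\alpha r^2\ln^q(e+r),\qquad G_0(0)=G_0'(0)=0,\qquad|G_0''|\le K.\tag{1.3}
\end{equation}
The choice $G=0$ allows every locally Lipschitz $f(\xi)=O(|\xi|\ln^{3/2}|\xi|)$. The choice $\alpha=0$, $G_0(r)=a((1+r)^p-1-pr)$ allows one to add $a\xi\ln^p(2+|\xi|)$ to such a function, for any $a\in\mathbb{R}$ and $3/2<p\le2$.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\mathbb{H}^\sigma$ for the domain of $(-\Delta)^{\sigma/2}$ with Dirichlet conditions. Thus $\mathbb{H}^1=H^1_0(\Omega)$ and $\mathbb{H}^2=H^2(\Omega)\cap H^1_0(\Omega)$. Solutions are taken in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$; a bounded solution is unique among bounded ones. The cost $\mathcal{C}(u_d,\varepsilon)$ is the infimum of $\|h\|_{L^2(\omega\times(0,T))}$ over all $h$ for which (1.1) has a solution with $\|u(\cdot,T)-u_d\|\le\varepsilon$. In both theorems we fix
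\[
T>0,\qquad u_o\in H^1_0(\Omega)\cap L^\infty(\Omega),\qquad 0<\sigma\le2,\qquad R>0 .
\]

\noindent Theorem 1 .- \textit{Assume (1.2)--(1.3) with $\alpha=0$.}

\textit{(i) There is $C>0$ such that, whenever $\|u_d\|_{\mathbb{H}^\sigma}\le R$ and $\varepsilon\in(0,1]$, there are a control $h$ and a solution $u$ of (1.1) with}
\[
\|u(\cdot,T)-u_d\|\le\varepsilon,\qquad\|h\|_{L^\infty}+\|u\|_{L^\infty}\le\exp\left(C\varepsilon^{-1/\sigma}\right).
\]

\textit{(ii) If $\Omega\setminus\overline\omega\neq\emptyset$, there is $c>0$ such that, for all small $\varepsilon$,}
\[
\sup_{\|u_d\|_{\mathbb{H}^\sigma}\le R}\mathcal{C}(u_d,\varepsilon)\ge\exp\left(c\,\varepsilon^{-1/\sigma}\right).
\]

\noindent Theorem 2 .- \textit{Assume (1.2)--(1.3) with $\alpha>0$ and $0<q\le2$. Then statements (i) and (ii) hold with their exponential bounds replaced respectively by}
\[
\exp\left(\varepsilon^{-1/\sigma}e^{C\ln^{q/2}(e/\varepsilon)}\right)\qquad\text{\textit{and}}\qquad\exp\left(\varepsilon^{-1/\sigma}e^{c\ln^{q/2}(e/\varepsilon)}\right).
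\]

\bigskip

Remark .- For $n=\sigma=1$, Theorem 1 contains the theorem of \cite{P2} and replaces $\exp(e^{C/\varepsilon})$ by the optimal $e^{C/\varepsilon}$. Neither $f(0)=0$ nor a global trajectory is required, and uncontrolled solutions may blow up. Above the growth $|\xi|\ln^{3/2}|\xi|$, however, (1.2) is a structural condition and not only a growth condition.

Theorem 2 shows that the rate of Theorem 1 is lost when the absorption exceeds $\xi\ln^2|\xi|$ by any positive power of $\ln\ln|\xi|$. The range $q\le2$ is optimal: if $\alpha>0$, $q>2$ and $\Omega\setminus\overline\omega\ne\emptyset$, approximate controllability fails. This is the classical Keller--Osserman obstruction (compare \cite{AT,FCZ2}), and we recall its proof in Section 3.

\bigskip

\noindent Section 2 proves the upper bounds of both theorems, and Section 3 the lower bounds. Throughout, $p_*=2+4/n$ and $\eta=1/(2n+4)$. We have $|f(\xi)|\le C(1+|\xi|^{1+\eta})$ and $2+2\eta<p_*$. By the Gagliardo--Nirenberg inequality, on any time interval $I$,
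\begin{equation}
\|v\|_{L^{p_*}(\Omega\times I)}\le C\left(\|v\|_{L^\infty(I;L^2(\Omega))}+\|v\|_{L^2(I;H^1_0(\Omega))}\right).\tag{1.4}
\end{equation}

\section{Proof of the upper bounds}

Here $0\le q\le2$, and we take $q=0$ when $\alpha=0$. There are four steps. In the first three, $s$ is a large parameter, $Q=\Omega\times(0,1/s)$ and $Q_\omega=\omega\times(0,1/s)$. The norm of $L^p(Q)$ is $\|\cdot\|_p$, and $(\cdot,\cdot)$ is the scalar product of $L^2(Q)$. In these three steps the constants, and the lower threshold for $s$, depend only on $\Omega$, $\omega$ and the data in (1.2)--(1.3).

\bigskip

Step 1 .- A Carleman estimate. From (1.3) we have, for $r\ge0$ and $j=0,1,2$,
\begin{equation}
|G^{(j)}(r)|\le Cr^{2-j}\ln^q(e+r),\quad G(r)\ge-Kr^2,\quad 3G(r)-rG'(r)\ge-3Kr^2.\tag{2.1}
\end{equation}
The last inequality uses $q\le2$ and $\ln(e+r)\ge1+\frac r{e+r}\ge\frac{2r}{e+r}$.

Fix a ball $\omega_0\Subset\omega$. The construction of Fursikov and Imanuvilov \cite[Lemma 1.1]{FI} gives $\psi\in C^4(\overline\Omega)$ with $\psi>0$ in $\Omega$, $\psi=0$ on $\partial\Omega$ and $\nabla\psi\ne0$ on $\overline\Omega\setminus\omega_0$. On $[0,1]$ let
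\[
\vartheta=\vartheta_0+3\vartheta_0^2,\qquad\vartheta_0(\tau)=\tau(1-\tau).
\]
Then $\vartheta''=4-36\vartheta_0\ge-5$. Separating the cases $\vartheta_0\le1/12$ and $\vartheta_0>1/12$, we get $\vartheta''\ge1-6\cdot12^3\vartheta^3$. For $\mu\ge1$ and $s\ge e$ set
\[
L=\ln s,\quad\kappa=L^{q/2},\quad\beta=\kappa e^{\mu\psi},\quad b=e^\beta,\quad\Phi(x,t)=s\,\vartheta(st)\,b(x).
\]
With $d(t)=\min(t,1/s-t)$ we have
\begin{equation}
\tfrac12s^2b\,d\le\Phi\le sb,\qquad|\Phi_t|\le3s^2b,\qquad\Phi_{tt}\ge s^3b-6\cdot12^3\,\Phi^3.\tag{2.2}
\end{equation}
Define
\[
V=G(\Phi),\quad\rho=b^{1/2}e^{-\Phi},\quad W=\tfrac18s^3b+(12K)^2\Phi^3,\quad\Theta=s(1+\Phi)W,
\]
and $\mathbf{P}=\partial_t-\Delta+V$, $\mathbf{P}^*=-\partial_t-\Delta+V$. Let $\mathcal{Z}$ be the space of functions $\varphi\in H^1(0,1/s;L^2(\Omega))\cap L^2(0,1/s;\mathbb{H}^2)$ with $\varphi(\cdot,1/s)=0$. Since $\mathbf{P}^*:\mathcal{Z}\to L^2(Q)$ is an isomorphism, $\mathcal{Z}$ is a Hilbert space for the norm
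\[
\mathcal{N}(\varphi)=\Big(\|\rho^{-1}\mathbf{P}^*\varphi\|_2^2+\iint_{Q_\omega}\Theta\rho^{-2}\varphi^2\Big)^{1/2}.
\]

\noindent Lemma 1 .- \textit{One can fix $\mu$ so that, for all large $s$ and all $\varphi\in\mathcal{Z}$, the function $z=\varphi/\rho$ satisfies}
\[
\|W^{1/2}z\|_2\le\mathcal{N}(\varphi),\qquad\|z(\cdot,t)\|\le2\left(s^{-1}+\sqrt{d(t)}\right)\mathcal{N}(\varphi)\quad(0\le t\le1/s).
\]

\noindent Proof. As in \cite{CEM}, the potential is kept inside the commutator. (Weights that are regular at the initial time go back to \cite{BEG}.) Put
\[
g=|\nabla\beta|^2,\qquad H=\Phi^2g-\Phi_t-V,\qquad X=-\partial_t+2\nabla\Phi\cdot\nabla .
\]
Since $\nabla\Phi=\Phi\nabla\beta$, we have $\rho^{-1}\mathbf{P}^*\varphi=\mathbf{S}z+\mathbf{A}z+\mathbf{B}z$, where
\[
\mathbf{S}z=-\Delta z-Hz,\qquad\mathbf{A}z=Xz+(\Delta\Phi)z,
\]
\[
\mathbf{B}z=-\nabla\beta\cdot\nabla z+\left(\Phi g-\tfrac14g-\tfrac12\Delta\beta\right)z.
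\]
We integrate by parts, using $z(\cdot,1/s)=0$ and $H(\cdot,0)=-s^2b$:
\begin{align*}
2(\mathbf{S}z,\mathbf{A}z)={}&\iint_Q\left[4D^2\Phi(\nabla z,\nabla z)+(XH-\Delta^2\Phi)z^2\right]\\
&+\int_\Omega\left(|\nabla z|^2+s^2bz^2\right)\Big|_{t=0}-2\int_0^{1/s}\!\!\int_{\partial\Omega}\partial_{\mathbf n}\Phi\,|\partial_{\mathbf n}z|^2 .
\end{align*}
The outer normal derivative $\partial_{\mathbf n}\Phi$ is nonpositive. We add $(\mathbf{S}z,mz)$, with $m=4\Phi g-G'(\Phi)$, and obtain
\begin{align}
2(\mathbf{S}z,\mathbf{A}z)+(\mathbf{S}z,mz)\ge{}&s^2\|z(\cdot,0)\|^2+\iint_Q(4D^2\Phi+mI)(\nabla z,\nabla z)\notag\\
&+\iint_Q\left[(XH-mH-\Delta^2\Phi)z^2+z\nabla m\cdot\nabla z\right].\tag{2.3}
\end{align}
Below, $G$ and $G'$ are evaluated at $\Phi$. From $X\Phi=2\Phi^2g-\Phi_t$ and $\nabla\Phi_t=\Phi_t\nabla\beta$ we find
\[
XH=\Phi_{tt}-4\Phi\Phi_tg+4\Phi^3g^2+4\Phi^3D^2\beta(\nabla\beta,\nabla\beta)+G'\Phi_t-2G'\Phi^2g.
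\]
Our choice of $m$ cancels every term containing $\Phi_t$:
\begin{equation}
XH-mH=\Phi_{tt}+4\Phi^3D^2\beta(\nabla\beta,\nabla\beta)+\Phi g\,(3G-\Phi G')+G\,(\Phi g-G').\tag{2.4}
\end{equation}

We now choose $\mu$. Since $1\le\kappa\le L$, we have $\ln(e+\Phi)\le1+L+\beta\le3Le^{\mu\psi}$, and so $\ln^q(e+\Phi)\le9\beta^2$. Hence there are $c_1,C_1>0$, independent of $\mu$ and $s$, such that outside $\omega_0$
\[
|G'|\le C_1\beta^2\Phi,\qquad g\ge c_1\mu^2\beta^2,\qquad D^2\beta\ge-C_1\mu\beta I,
\]
\[
D^2\beta(\nabla\beta,\nabla\beta)\ge(c_1\mu^2-C_1\mu)\beta g .
\]
For large $\mu$ this gives $|G'|\le\Phi g$. By (2.1), the sum of the last two terms of (2.4) is then at least $-5K\Phi^3g$. Also $4D^2\Phi+mI\ge\Phi(3g-4C_1\mu\beta)I$. Using (2.2) and $\beta\ge1$, we can therefore fix $\mu$, independently of $s$, so that
\begin{equation}
4D^2\Phi+mI\ge2\Phi I,\qquad XH-mH\ge8W\qquad\text{for }x\notin\omega_0.\tag{2.5}
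\end{equation}

From now on $\|\beta\|_{C^4}\le CL$ and $b\le e^{C\kappa}\le s^C$. Young's inequality gives
\begin{equation}
(1+\Phi)^j\le Cs^{j-3}W\qquad\text{for real }j\in[0,3].\tag{2.6}
\end{equation}
Everywhere in $Q$ we have
\[
|m|+|D^2\Phi|\le CL^2\Phi,\qquad|\nabla m|\le CL^3\Phi,\qquad|\Delta^2\Phi|\le CL^4\Phi,
\]
\[
|V|\le CL^2\Phi^2,\qquad|H|\le CL^2s^{-1}W,\qquad|XH-mH|\le CL^4W .
\]
So (2.5) holds in $\omega_0$ up to errors $CL^2\Phi I$ and $CL^4W$. Take $\chi_0\in C_c^\infty(\omega;[0,1])$ equal to $1$ on $\omega_0$. The identity
\[
\iint_Q\chi_0\Phi|\nabla z|^2=(\mathbf{S}z,\chi_0\Phi z)+\iint_Q\left(\tfrac12\Delta(\chi_0\Phi)+\chi_0\Phi H\right)z^2
\]
shows that the contribution of these errors to (2.3) is at most
\[
\tfrac14\|\mathbf{S}z\|_2^2+CL^4\iint_{Q_\omega}(1+\Phi)Wz^2 .
\]
Next, $|(\mathbf{S}z,mz)|\le\frac14\|\mathbf{S}z\|_2^2+\|mz\|_2^2$ and $|z\nabla m\cdot\nabla z|\le\Phi|\nabla z|^2+CL^6\Phi z^2$. By (2.6), $m^2+|\Delta^2\Phi|+CL^6\Phi\le W$ for large $s$. Thus (2.3) yields, for large $s$,
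\begin{equation}
\tfrac12\|\mathbf{S}z\|_2^2+\|\mathbf{A}z\|_2^2+s^2\|z(\cdot,0)\|^2+7\|W^{1/2}z\|_2^2\le\|\mathbf{S}z+\mathbf{A}z\|_2^2+\iint_{Q_\omega}\Theta z^2.\tag{2.7}
\end{equation}
The right side is at most $2\mathcal{N}(\varphi)^2+2\|\mathbf{B}z\|_2^2$. Since
\[
\|\nabla z\|_2^2=(\mathbf{S}z,z)+(Hz,z)\le s^{-1}\|\mathbf{S}z\|_2^2+CL^2s^{-1}\|W^{1/2}z\|_2^2,
\]
we have $\|\mathbf{B}z\|_2^2\le CL^4s^{-1}(\|\mathbf{S}z\|_2^2+\|W^{1/2}z\|_2^2)$. This term is absorbed in (2.7), so
\[
\|\mathbf{A}z\|_2^2+s^2\|z(\cdot,0)\|^2+2\|W^{1/2}z\|_2^2\le2\mathcal{N}(\varphi)^2 .
\]
The first assertion follows. Finally $\frac{d}{dt}\|z\|^2=-2\int_\Omega z\,\mathbf{A}z$, so $|\frac d{dt}\|z\||\le\|\mathbf{A}z\|$. Integrating from the endpoint nearest to $t$ gives the second assertion. $\square$

\bigskip

Step 2 .- The linear control problem. For a function $a\ge0$ on $Q$ put
\[
[a]=\int_0^{1/s}k(t)\|a(\cdot,t)\|\,dt,\qquad k=s^2\,(s^2d)^{-1/2}e^{-s^2d/8}.
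\]
The change of variable $t\mapsto s^2d(t)$ gives
\begin{equation}
c\le\int_0^{1/s}k\,dt\le C,\qquad\int_0^{1/s}k\,d^{-1/8}\,dt\le Cs^{1/4}.\tag{2.8}
\end{equation}
Since $\Phi\ge\frac12s^2bd$, $b\ge1$, and $(1+\sqrt r)\sqrt r\,e^{-r/8}$ is bounded for $r\ge0$,
\begin{equation}
\left(1+s\sqrt d\right)b^{1/2}e^{-\Phi/2}\le Cs^{-2}k .\tag{2.9}
\end{equation}

We use the duality method of \cite{FI}. Given $F\in L^2(Q)$, let $\hat\varphi\in\mathcal{Z}$ represent the functional $\varphi\mapsto(F,\varphi)$ for the scalar product of $\mathcal{N}$. Set
\begin{equation}
w=\rho^{-2}\mathbf{P}^*\hat\varphi,\qquad h=-\Theta\rho^{-2}\hat\varphi\cdot1_\omega.\tag{2.10}
\end{equation}
Then $(w,\mathbf{P}^*\varphi)=(F+h,\varphi)$ for all $\varphi\in\mathcal{Z}$. Hence $w$ is the solution in $H^1(0,1/s;L^2(\Omega))\cap L^2(0,1/s;\mathbb{H}^2)$ of
\[
\mathbf{P}w=F+h,\qquad w(\cdot,0)=0 .
\]
In particular the linear map $\mathbf{T}:F\mapsto w$ is compact on $L^2(Q)$.

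\bigskip

\noindent Lemma 2 .- \textit{There are $C_2,C_3\ge1$ with the following property. If $|F|\le F_1+e^{\Phi/2}a$ with $F_1,a\ge0$, and $D=\|W^{-1/2}\rho F_1\|_2+C_2s^{-3}[a]$, then}
\[
\|\rho w\|_2\le\mathcal{N}(\hat\varphi)\le D,\qquad\|\rho w\|_{p_*}\le s^{C_3}D,\qquad\|w(\cdot,1/s)\|\le CsD .
\]

\noindent Proof. Lemma 1 and (2.9) give $|(F,\varphi)|\le D\,\mathcal{N}(\varphi)$ for a suitable $C_2$. Therefore
\[
\|\rho w\|_2^2+\|\Theta^{-1/2}\rho h\|_2^2=\mathcal{N}(\hat\varphi)^2\le D^2 .
\]
For $j\in\{1,2\}$ the function $v=e^{-j\Phi}w$ satisfies
\[
\frac12\frac d{dt}\|v\|^2+\|\nabla v\|^2=\int_\Omega\left(j^2|\nabla\Phi|^2-j\Phi_t-V\right)v^2+\int_\Omega e^{-j\Phi}(F+h)v .
\]
Let
\[
M_j=\sup_Q\left(s^2b+L^2\Phi^2+\Theta^{1/2}\right)b^{-1}e^{-2(j-1)\Phi}.
\]
Then $s^2\le M_1\le s^C$ and $M_2\le Cs^2$. After integration in time, the first term on the right and the terms coming from $F_1$ and $h$ are at most $CM_jD^2$; here we use $\Theta\ge W$. By (2.9), the term coming from $a$ is at most $Cs^{-2}[a]\sup_t\|v\|\le CsD\sup_t\|v\|$. Hence
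\[
\sup_t\|v\|^2+\|\nabla v\|_2^2\le C(M_j+s^2)D^2 .
\]
The case $j=1$, with (1.4) and $b\le s^C$, gives the $L^{p_*}$ bound. The case $j=2$ gives the last bound, because $\Phi(\cdot,1/s)=0$. $\square$

\bigskip

Step 3 .- The nonlinear problem in time $1/s$. We treat $f(u)-Vu$ as a source term, following \cite{LB}, which builds on \cite{ELM}. The Dirichlet heat semigroup is denoted by $e^{t\Delta}$.

\bigskip

\noindent Proposition .- \textit{Let $s$ be large, $v_0\in L^\infty(\Omega)$ and $v_1\in\mathbb{H}^2\cap L^\infty(\Omega)$. Set}
\[
a=1+|e^{t\Delta}v_0|^{1+\eta}+|v_1|^{1+\eta}+|\Delta v_1|
\]
\textit{and assume $[a]\le s^3$. Then there are a control $h$ and a solution $u$ of (1.1) on $(0,1/s)$, with initial state $v_0$, such that}
\[
\|u(\cdot,1/s)-v_1\|\le Cs^{-2}[a],
\]
\[
\|h\|_\infty+\|u\|_\infty\le\left(1+\|v_0\|_{L^\infty}+\|v_1\|_{L^\infty}\right)^C\exp\left(se^{C\kappa}\right).
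\]

\noindent Proof. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. Put
\[
\bar u=\chi(st)e^{t\Delta}v_0+(1-\chi(st))v_1,\qquad F(w)=Vw-f(\bar u+w)-(\partial_t-\Delta)\bar u .
\]
If $w=\mathbf{T}F(w)$, then $u=\bar u+w$ solves (1.1) with the control (2.10), starts at $v_0$, and ends at $v_1+w(\cdot,1/s)$.

\medskip

\textit{A pointwise bound.} Let $w$ be any function, $y=\rho w$ and $J=L+|\ln|y||$. Products of $J^3$ with $w$ or $y$ are taken to be zero where $w=0$. We claim that
\begin{equation}
|F(w)|\le Ce^{\Phi/2}a+F_1,\qquad F_1=\left(3K\Phi^{3/2}+C(1+\Phi)^{5/4}J^3\right)|w|.\tag{2.11}
\end{equation}
Since $\Phi\ge s/6$ where $\chi'(st)\ne0$, we have $|(\partial_t-\Delta)\bar u|\le Ce^{\Phi/2}a$. Also $|V|\le Ce^{\Phi/2}$ and $|\bar u|^{1+\eta}\le a$. This proves (2.11) where $|w|\le2(2+|\bar u|)$.

Elsewhere $u=\bar u+w$ satisfies $\frac12|w|\le2+|u|\le\frac32|w|$. As $\ln|w|=\Phi+\ln|y|-\beta/2$, it follows that $|\ell(u)-\Phi|\le CJ$. Write
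\[
f(u)-Vw=\left(f(u)-uG(\ell(u))\right)+u\left(G(\ell(u))-G(\Phi)\right)+V\bar u .
\]
By (1.2), the first term is bounded by $K+(3K\Phi^{3/2}+CJ^{3/2})|w|$. Since $|G'(r)|\le C(1+r)^{5/4}$, the second is bounded by $CJ(1+\Phi+J)^{5/4}|w|$. The third is bounded by $Ce^{\Phi/2}a$. This proves (2.11).

By (2.6) and the definition of $W$, the number $D$ of Lemma 2 for this decomposition satisfies
\begin{equation}
D\le\tfrac14\|y\|_2+Cs^{-1/4}\|J^3y\|_2+C_4s^{-3}[a].\tag{2.12}
\end{equation}

\textit{The fixed point.} Let $Y=2C_4s^{-3}[a]$. By (2.8) and our assumption, $cs^{-3}\le Y\le2C_4$. Consider the non-empty closed convex set
\[
\mathcal{K}=\left\{w\in L^2(Q):\ \|\rho w\|_2\le Y,\ \ \|\rho w\|_{p_*}\le s^{C_3}Y\right\}.
\]
Let $w\in\mathcal{K}$ and $N=n(3+C_3p_*/2)$. Then
\[
J^3|y|\le\left\{
\begin{array}{ll}
C|y|^{3/4}\le Cs^{-3}&\text{if }|y|\le s^{-4},\\[2pt]
CL^3|y|&\text{if }s^{-4}<|y|\le s^N,\\[2pt]
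C|y|^{1+1/n}\le Cs^{-N/n}|y|^{p_*/2}&\text{if }|y|>s^N.
\end{array}\right.
\]
Hence $\|J^3y\|_2\le CL^3Y+Cs^{-3}\le CL^3Y$. For large $s$, (2.12) gives $D\le Y$. By Lemma 2, the map $w\mapsto\mathbf{T}F(w)$ sends $\mathcal{K}$ into itself.

The set $\mathcal{K}$ is bounded in $L^{p_*}(Q)$, so convergence in $L^2(Q)$ within $\mathcal{K}$ implies convergence in $L^{2+2\eta}(Q)$. Thus $F:\mathcal{K}\to L^2(Q)$ is continuous and bounded. Since $\mathbf{T}$ is compact, Schauder's theorem gives a fixed point. Lemma 2 then gives $\|u(\cdot,1/s)-v_1\|\le CsY\le Cs^{-2}[a]$.

\medskip

\textit{Uniform bounds.} Let $\Lambda=(1+\|v_0\|_{L^\infty}+\|v_1\|_{L^\infty})\exp(s\max b)$. At the fixed point,
\[
\partial_tu-\Delta u=-f(u)-\Theta\rho^{-2}\hat\varphi\cdot1_\omega,\qquad-\partial_t\hat\varphi-\Delta\hat\varphi=\rho^2(u-\bar u)-V\hat\varphi,
\]
with $u(\cdot,0)=v_0$ and $\hat\varphi(\cdot,1/s)=0$. The coefficients and $\bar u$ are bounded by $\Lambda^C$. Lemmas 1 and 2 give $\|u\|_{p_*}+\|\hat\varphi\|_2\le\Lambda^C$. The energy estimate and (1.4) then give $\|\hat\varphi\|_{p_*}\le\Lambda^C$.

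By the Gaussian bound on the heat kernel and Young's inequality, the Duhamel operator maps $L^{p_1}(Q)$ to $L^{p_2}(Q)$, uniformly in $s\ge1$, when $0\le\frac1{p_1}-\frac1{p_2}<\frac2{n+2}$. Suppose $\|u\|_p+\|\hat\varphi\|_p\le\Lambda^C$ for some $p\ge p_*$. Both right-hand sides are then bounded in $L^{p/(1+\eta)}(Q)$ by a power of $\Lambda$. So $u$ and $\hat\varphi$ are bounded by a power of $\Lambda$ in $L^{\tilde p}(Q)$, where $\frac1{\tilde p}=\max(0,\frac1p-\frac1{n+2})$. After at most $n+2$ iterations we reach $p=\infty$. We conclude with (2.10), $b\le e^{C\kappa}$ and $\kappa\ge1$. $\square$

\bigskip

Step 4 .- Construction of the control on $(0,T)$. Constants may now depend also on $T$, $u_o$, $\sigma$ and $R$.

We first keep the state bounded until time $T-1/s$. For $0<t\le1$,
\[
\left\||e^{t\Delta}v_0|^{1+\eta}\right\|\le Ct^{-n\eta/4}\|v_0\|^{1+\eta}\le Ct^{-1/8}\|v_0\|^{1+\eta}.
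\]
So when $v_1=0$, (2.8) gives $[a]\le Cs^{1/4}(1+\|v_0\|)^2$. Hence there is $s_1$ such that, for every parameter $s'\ge s_1$, the Proposition steers any bounded $v_0$ with $\|v_0\|\le1+\|u_o\|$, in time $1/s'$, to a bounded state of $L^2$ norm at most $1$.

Fix an integer $N_0\ge Ts_1$. Given $s\ge2/T$, cut $(0,T-1/s)$ into $N_0$ intervals of equal length $1/s'$. Then $s_1\le s'\le2N_0/T$. Apply the Proposition with $v_1=0$ on each interval in turn. As $N_0$ is fixed and $s'$ is bounded, the control and the state on $[0,T-1/s]$ are bounded in $L^\infty$ independently of $s$.

On the last interval take $v_0=u(\cdot,T-1/s)$. Let $v_1$ be the projection of $u_d$ on the Dirichlet eigenfunctions with eigenvalue at most $s^2$. Then
\begin{equation}
\|u_d-v_1\|\le Rs^{-\sigma},\qquad\|\Delta v_1\|\le Rs^{2-\sigma},\qquad\|v_1\|_{L^\infty}\le Cs^{n/2}.\tag{2.13}
\end{equation}
The Gagliardo--Nirenberg and Poincar\'e inequalities give
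\[
\left\||v_1|^{1+\eta}\right\|\le C\|\nabla v_1\|^{n\eta/2}\|v_1\|^{1+\eta-n\eta/2}\le C\|v_1\|^\eta\|\Delta v_1\|.
\]
Since $v_0$ is bounded independently of $s$, we get $[a]\le C(1+\|\Delta v_1\|)$, which is at most $s^3$ for large $s$. The Proposition now gives, on the whole interval $(0,T)$,
\begin{equation}
\|u(\cdot,T)-u_d\|\le\|u_d-v_1\|+Cs^{-2}(1+\|\Delta v_1\|)\le Cs^{-\sigma}\tag{2.14}
\end{equation}
and
\[
\|h\|_{L^\infty}+\|u\|_{L^\infty}\le\exp\left(s\,e^{C\ln^{q/2}s}\right).
\]
The choice $s=C_5\varepsilon^{-1/\sigma}$, with $C_5$ large, proves the upper bounds of Theorems 1 and 2.

\section{Proof of the lower bounds}

We again take $q=0$ when $\alpha=0$. Fix a ball $B(x_*,4r_0)\subset\Omega\setminus\overline\omega$, and put
\[
Q_j=B(x_*,jr_0)\times(T-jT/5,\,T),\qquad j=1,2,3,4 .
\]
Let $u$ be any solution of (1.1) with $h\in L^2(\omega\times(0,T))$. The constants below do not depend on $u$ or $h$. The argument has four steps.

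\bigskip

Step 1 .- The control bounds the state. We show that
\begin{equation}
\|u(\cdot,T)\|\le1\quad\Longrightarrow\quad\|u\|_{L^\infty(Q_3)}\le\left(2+\|h\|_{L^2}\right)^C.\tag{3.1}
\end{equation}
By (1.4), $f(u)\in L^2(\Omega\times(0,T))$. Hence $u\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;\mathbb{H}^2)$. Multiplying (1.1) by $\partial_tu$ gives
\[
\int_0^T\|\partial_tu\|^2dt+\|\nabla u(\cdot,T)\|^2\le C+\|h\|_{L^2}^2+C\int_\Omega|u(\cdot,T)|^{2+\eta}.
\]
For $v\in H^1_0(\Omega)$ we have $\int_\Omega|v|^{2+\eta}\le C\|\nabla v\|^{n\eta/2}\|v\|^{2+\eta-n\eta/2}$, and $n\eta/2<2$. So the last term is absorbed, up to a constant, when $\|u(\cdot,T)\|\le1$. It follows that $\sup_t\|u(\cdot,t)\|\le C(1+\|h\|_{L^2})$.

Multiplying (1.1) by $u$ and using the same inequality, we bound $\nabla u$ in $L^2$, and hence $u$ in $L^{p_*}$, by a power of $2+\|h\|_{L^2}$. The control vanishes in $Q_4$. Interior parabolic $L^p$ estimates on finitely many nested cylinders with top at $t=T$, with the exponents used in the Proposition, now give (3.1).

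For any solution, whatever the size of $u(\cdot,T)$, the same interior estimates show that $u$ is bounded in $Q_3$ and belongs to $W^{2,1}_p(Q_3)$ for all finite $p$.

\bigskip

Step 2 .- The size of the state bounds its final frequency. We combine the frequency function of Poon \cite{Po} with a Gaussian energy of the type used by Giga and Kohn \cite{GK}.

Fix $\chi_1\in C_c^\infty(B(x_*,r_0);[0,1])$ equal to $1$ on $B(x_*,r_0/2)$, and put $U=\chi_1u$. Let $x_0\in B(x_*,r_0/4)$. For large $s$ let $\nu=C_6\,s\ln^qs$, where $C_6\ge1$ is chosen below. For $T-1/\nu\le t\le T$ set
\[
\tau=T-t+\frac1\nu,\qquad\Gamma=(4\pi\tau)^{-n/2}e^{-|x-x_0|^2/(4\tau)},\qquad\langle v,v'\rangle=\int_{\mathbb{R}^n}vv'\,\Gamma\,dx,
\]
\[
\mathcal{I}(t)=\langle U,U\rangle,\qquad\mathcal{D}(t)=\int_{\mathbb{R}^n}|\nabla U|^2\,\Gamma\,dx .
\]

\noindent Lemma 3 .- \textit{Let $s$ be large. If $|u|\le e^s$ in $Q_2$ and $\mathcal{I}(T)\ge\nu^{-4}$, then $\mathcal{D}(T)\le C\nu^2\,\mathcal{I}(T)$. The constants are uniform in $x_0$.}

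\bigskip

\noindent Proof. Let $f_0(\xi)=\xi G(\ell(\xi))$, $F_0(\xi)=\int_0^\xi f_0$, and $\mathcal{R}=\partial_tU-\Delta U+f_0(U)$. Interior estimates give $|\nabla u|\le e^{2s}$ in $Q_1$. In $B(x_*,r_0/2)$, (1.2) gives $|\mathcal{R}|\le K+Cs^{3/2}|U|$. In the rest of $B(x_*,r_0)$ we have $|\mathcal{R}|\le e^{3s}$ and $\Gamma\le\nu^{n/2}e^{-r_0^2\nu/128}$. We fix $C_6$ so that the last quantity is at most $e^{-6s}$ for large $s$. Then
\begin{equation}
\langle\mathcal{R},\mathcal{R}\rangle\le C\nu^3\mathcal{I}+C.\tag{3.2}
\end{equation}
Define
\[
\mathcal{E}=\mathcal{D}+2\int F_0(U)\,\Gamma,\qquad\mathcal{J}=\int\left(Uf_0(U)-2F_0(U)\right)\Gamma .
\]
We have $\xi f_0(\xi)-2F_0(\xi)=\int_0^{|\xi|}\frac{r^2}{2+r}G'(\ell(r))\,dr$. So (2.1) and $|U|\le e^s$ give
\begin{equation}
|\mathcal{E}-\mathcal{D}|\le C\nu^2\mathcal{I},\qquad|\mathcal{J}|\le C\nu\,\mathcal{I}.\tag{3.3}
\end{equation}

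Let $\partial=\partial_t+\nabla\ln\Gamma\cdot\nabla$ and $Z=\Delta U+\nabla\ln\Gamma\cdot\nabla U-f_0(U)$, so that $\partial U=Z+\mathcal{R}$. Since $\partial_t\Gamma=-\Delta\Gamma$, we have $\frac d{dt}\int v\,\Gamma=\int(\partial v)\Gamma$. Moreover $\partial\nabla U=\nabla\partial U+\frac1{2\tau}\nabla U$. Integration by parts gives
\[
\mathcal{I}'=2\langle U,Z+\mathcal{R}\rangle,\qquad\mathcal{E}'=\frac{\mathcal{D}}\tau-2\langle Z,Z+\mathcal{R}\rangle,\qquad\langle U,Z\rangle=-\mathcal{E}-\mathcal{J}.
\]
Where $\mathcal{I}>0$, put $N=\mathcal{E}/\mathcal{I}$. The Cauchy--Schwarz inequality for $U$ and $Z+\mathcal{R}/2$ gives
\[
\langle U,Z\rangle\langle U,Z+\mathcal{R}\rangle-\mathcal{I}\,\langle Z,Z+\mathcal{R}\rangle\le\tfrac14\mathcal{I}\,\langle\mathcal{R},\mathcal{R}\rangle .
\]
Therefore
\[
N'\le\frac{\mathcal{D}}{\tau\mathcal{I}}+\frac{\langle\mathcal{R},\mathcal{R}\rangle}{2\mathcal{I}}+\frac{\mathcal{J}\mathcal{I}'}{\mathcal{I}^2}.
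\]
By (3.2) and (3.3), at almost every time when $\mathcal{I}\ge\frac12\nu^{-4}$,
\[
\left|\frac{\mathcal{I}'}{\mathcal{I}}+2N\right|\le C\nu^2,\qquad N'\le C\nu\left(|N|+\nu^2\right)+\frac C{\mathcal{I}} .
\]
Set $\widetilde N=N-\nu^{-2}/\mathcal{I}$. There are then constants $C_7\ge4$ and $C_8$ such that the two conditions
\begin{equation}
\mathcal{I}\ge\tfrac12\nu^{-4},\qquad\widetilde N\ge C_7\nu^2\tag{3.4}
\end{equation}
imply $\widetilde N\le N\le2\widetilde N$, $\mathcal{I}'/\mathcal{I}\le-N$, and
\[
\widetilde N'=N'+\frac{\mathcal{I}'}{\nu^2\mathcal{I}^2}\le C\nu N+\frac{C-C_7}{\mathcal{I}}\le C_8\nu\widetilde N .
\]

Suppose that $\widetilde N(T)\ge2e^{C_8}C_7\nu^2$, and go backward from $T$. As long as (3.4) holds, these differential inequalities give $\mathcal{I}\ge\nu^{-4}$ and $\widetilde N\ge2C_7\nu^2$. By continuity, (3.4) holds on all of $[T-1/\nu,T]$. Hence
\[
\mathcal{I}(T-1/\nu)\ge\nu^{-4}e^{2C_7\nu}>e^{2s},
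\]
which contradicts $|U|\le e^s$. So $\widetilde N(T)\le C\nu^2$, and (3.3) completes the proof. $\square$

\bigskip

Step 3 .- Oscillating targets. Fix $\zeta_0\in C_c^\infty(B(0,1))$ such that $\zeta=\partial_{x_1}\zeta_0$ has $L^2$ norm $1$. Put $\zeta_{\lambda,x_0}(x)=\lambda^{n/2}\zeta(\lambda(x-x_0))$. Interpolation between $L^2$ and $\mathbb{H}^2$ gives $\|\zeta_{\lambda,x_0}\|_{\mathbb{H}^\sigma}\le C_9\lambda^\sigma$ for large $\lambda$.

\bigskip

\noindent Lemma 4 .- \textit{There is $c_2>0$ such that the following holds for all large $\lambda$, all $x_0\in B(x_*,r_0/4)$ and all $\varepsilon\ge\lambda^{-17/8}$. If}
\[
\|u(\cdot,T)\|\le1,\qquad\|u(\cdot,T)-2\varepsilon\zeta_{\lambda,x_0}\|_{L^2(B(x_0,\lambda^{-1/4}))}\le\varepsilon,
\]
\textit{then $\|u\|_{L^\infty(Q_2)}>e^s$, where $s=c_2\lambda/\ln^q\lambda$.}

\bigskip

\noindent Proof. Let $c_2\le1/C_6$. For $\lambda$ large, depending on $c_2$, we have $\frac12C_6c_2\lambda\le\nu\le C_6c_2\lambda\le\lambda$. The constants $C$ in this proof do not depend on $c_2$.

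The hypothesis gives $\int u(\cdot,T)\zeta_{\lambda,x_0}\ge\varepsilon$. So the $L^2$ norm of $u(\cdot,T)$ on $B(x_0,1/\lambda)$ is at least $\varepsilon$. After an integration by parts, that of $\nabla u(\cdot,T)$ is at least $\lambda\varepsilon/C$. On this ball $\Gamma(\cdot,T)\ge\nu^{n/2}/C$. Thus, for large $\lambda$,
\[
\mathcal{I}(T)\ge C^{-1}\nu^{1/2}\lambda^{-17/4}\ge\nu^{-4},\qquad\mathcal{D}(T)\ge C^{-1}\nu^{n/2}\lambda^2\varepsilon^2 .
\]
Splitting the integral at $|x-x_0|=\lambda^{-1/4}$, we also find
\[
\mathcal{I}(T)\le\nu^{n/2}\left(9\varepsilon^2+e^{-\nu/(4\sqrt\lambda)}\right)\le10\,\nu^{n/2}\varepsilon^2 .
\]
If $|u|\le e^s$ in $Q_2$, Lemma 3 gives $\lambda\le C\nu\le CC_6c_2\lambda$. This is false when $c_2$ is small enough. $\square$

\bigskip

For small $\varepsilon$ choose
\begin{equation}
\lambda=\left(\frac R{2C_9\varepsilon}\right)^{1/\sigma},\qquad u_d=2\varepsilon\zeta_{\lambda,x_*}.\tag{3.5}
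\end{equation}
Then $\|u_d\|_{\mathbb{H}^\sigma}\le R$, and $\varepsilon\ge\lambda^{-17/8}$ because $\sigma\le2$. Lemma 4 applies to every solution with $\|u(\cdot,T)-u_d\|\le\varepsilon$. When $q=0$, it combines with (3.1) to give $(2+\|h\|_{L^2})^C\ge e^{c_2\lambda}$. Theorem 1 is proved.

\bigskip

Step 4 .- The additional cost of strong absorption. Let $\alpha>0$ and $q>0$. By (1.2)--(1.3), there is $\xi_0\ge e^e$ such that
\[
\min\left(f(\xi),-f(-\xi)\right)\ge f_*(\xi):=\tfrac\alpha2\,\xi\ln^2\xi\,(\ln\ln\xi)^q\qquad(\xi\ge\xi_0).
\]
Let $\Psi\ge\ln\xi_0$ be smooth in $Q_3$, with
\begin{equation}
|\partial_t\Psi|+|\Delta\Psi|+|\nabla\Psi|^2\le\tfrac\alpha2\,\Psi^2\ln^q\Psi .\tag{3.6}
\end{equation}
Then $(\partial_t-\Delta)e^\Psi+f_*(e^\Psi)\ge0$. As $f_*$ is increasing, $(\partial_t-\Delta)(\pm u-e^\Psi)\le0$ wherever $\pm u>e^\Psi$. Multiplying by $(\pm u-e^\Psi)_+$, we see that if $|u|\le e^\Psi$ near the parabolic boundary of $Q_3$, then $|u|\le e^\Psi$ in $Q_3$.

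Take a smooth $\phi$ with values in $[0,1]$, equal to $0$ on $Q_2$ and to $1$ near the parabolic boundary of $Q_3$. Let
\[
\Psi=se^{\gamma\phi},\qquad\gamma=c_3\ln^{q/2}s .
\]
For large $s$ we have $\gamma\ge1$, and the left side of (3.6) is at most $C\gamma^2\Psi^2\le Cc_3^2\Psi^2\ln^q\Psi$. So (3.6) holds for a small fixed $c_3$. Consequently
\[
\|u\|_{L^\infty(Q_2)}>e^s\quad\Longrightarrow\quad\|u\|_{L^\infty(Q_3)}>\exp\left(se^\gamma\right).
\]
Apply this to the target (3.5), with $s=c_2\lambda/\ln^q\lambda$. Lemma 4 and (3.1) give, for small $\varepsilon$,
\[
C\ln\left(2+\|h\|_{L^2}\right)\ge s\,e^{c_3\ln^{q/2}s}\ge\lambda\,e^{\frac12c_3\ln^{q/2}\lambda}.
\]
Since $\lambda$ is a fixed multiple of $\varepsilon^{-1/\sigma}$, Theorem 2 is proved.

\medskip

The same comparison gives the obstruction for $q>2$ stated in Section 1. Let $\phi$ be a multiple of $(9r_0^2-|x-x_*|^2)(t-2T/5)$ with $0<\phi\le1$ in $Q_3$. Put $j=2/(q-2)$ and $\Psi=\exp(\gamma\phi^{-j})$, with $\gamma\ge1$. The left side of (3.6) is at most $C\gamma^2\phi^{-2j-2}\Psi^2$, while $\ln^q\Psi=\gamma^q\phi^{-2j-2}$. So (3.6) holds for a large fixed $\gamma$. Since $\Psi$ tends to infinity at the parabolic boundary, $u(\cdot,T)$ is bounded on $B(x_*,2r_0)$ independently of $h$. The reachable states are therefore not dense in $L^2(\Omega)$.

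\bigskip

Remark .- For a single target the optimal statement is slightly different. Let $\alpha=0$ and $0<\sigma<2$. For a fixed $u_d\in\mathbb{H}^\sigma$, dominated convergence improves the first two bounds in (2.13) to $o(s^{-\sigma})$ and $o(s^{2-\sigma})$. Then (2.14) gives $\mathcal{C}(u_d,\varepsilon)\le\exp(o(\varepsilon^{-1/\sigma}))$.

If $\Omega\setminus\overline\omega\ne\emptyset$, no better rate holds for all targets. Indeed, let $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. Choose distinct points $x_i\ne x_*$ of $B(x_*,r_0/4)$ tending to $x_*$, and set
\[
\varepsilon_i=2^{-i-2}\lambda_i^{-\sigma},\qquad u_d=\sum_{i\ge1}2\varepsilon_i\zeta_{\lambda_i,x_i}.
\]
Take $\lambda_i\ge1$ increasing so fast that Lemma 4 applies to each pair $(\lambda_i,\varepsilon_i)$ and the balls $B(x_i,\lambda_i^{-1/4})$ are disjoint. Then $u_d\in\mathbb{H}^\sigma$ and $\|u_d\|\le1/2$. Lemma 4 and (3.1) give
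\[
\ln\mathcal{C}(u_d,\varepsilon_i)\ge c\lambda_i=c\left(2^{i+2}\varepsilon_i\right)^{-1/\sigma}\ge\delta(\varepsilon_i)\,\varepsilon_i^{-1/\sigma},
\]
provided each $\lambda_i$ is large enough.

\begin{thebibliography}{FCZ2}

\bibitem[AT]{AT} S. Ani\c{t}a and D. Tataru, Null controllability for the dissipative semilinear heat equation, Appl. Math. Optim. 46 (2002).

\bibitem[BEG]{BEG} M. Badra, S. Ervedoza and S. Guerrero, Local controllability to trajectories for non-homogeneous incompressible Navier--Stokes equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 33 (2016).

\bibitem[CEM]{CEM} S.-E. Chorfi, F. Et-tahri and L. Maniar, Null controllability of the semilinear heat equation at the critical logarithmic growth, arXiv:2612.49259.

\bibitem[ELM]{ELM} S. Ervedoza, J. Lemoine and A. M\"unch, Exact controllability of semilinear heat equations through a constructive approach, Evol. Equ. Control Theory 12 (2023).

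\bibitem[FPZ]{FPZ} C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat equation, Proc. Roy. Soc. Edinburgh 125A (1995).

\bibitem[FCZ1]{FCZ1} E. Fern\'andez-Cara and E. Zuazua, The cost of approximate controllability for heat equations: the linear case, Adv. Differential Equations 5 (2000).

\bibitem[FCZ2]{FCZ2} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000).

\bibitem[FI]{FI} A. V. Fursikov and O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem[GK]{GK} Y. Giga and R. V. Kohn, Asymptotically self-similar blow-up of semilinear heat equations, Comm. Pure Appl. Math. 38 (1985).

\bibitem[LB]{LB} K. Le Balc'h, Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$-barrier, arXiv:2612.28706.

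\bibitem[P1]{P1} K. D. Phung, Note on the cost of the approximate controllability for the heat equation with potential, J. Math. Anal. Appl. 295 (2004).

\bibitem[P2]{P2} K. D. Phung, The cost of approximate controllability for semilinear heat equations in one space dimension, arXiv:math/0512331.

\bibitem[Po]{Po} C.-C. Poon, Unique continuation for parabolic equations, Comm. Partial Differential Equations 21 (1996).

\bibitem[YZH]{YZH} Y. Yan, Y. Zhao and Y. Huang, The cost of approximate controllability for semilinear heat equations, J. Control Theory Appl. 7 (2009).

\end{thebibliography}
\end{document}
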